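# The computational price of classification with a reject option

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that the Bayes rule for classification with a reject option is a linear combination of given functions, with coefficients of norm at most $B$, and that the strongest margin condition holds. Up to logarithms, the minimax excess risk is then $B^2/n$, while hinge loss minimization guarantees $B/\sqrt n$. We prove by a reduction that for $B\ge n^{3/10}$ no polynomial time method improves the second rate by a power of $n$, unless a mixture of two Gaussians can be detected in a range where all low-degree tests fail. For the Euclidean norm, the gap disappears when the reject option is removed.

## 1. Introduction

This paper asks which rates of convergence a computationally feasible classifier can reach when it may withhold its decision. Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,+1\}$ and write $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. A classifier is a map $g:\mathcal X\to\{-1,0,1\}$, where $0$ stands for rejection. A mistake costs $1$ and a rejection costs $d\in(0,1/2]$, so the risk is

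$$R(g)=\mathbb P\{Yg(X)=-1\}+d\,\mathbb P\{g(X)=0\}.$$

It is minimized by the Bayes rule

$$f_0=I_{\{\eta>1-d\}}-I_{\{\eta<d\}},$$

see [5, 12], and we write $\mathcal E(g)=R(g)-R(f_0)$. The value $d=1/2$ gives ordinary classification.

The usual feasible methods fit a combination $\mathsf f_\lambda=\sum_{j\le M}\lambda_jf_j$ of dictionary elements and control the $\ell_1$ or $\ell_2$ norm of $\lambda$. They use the generalized hinge loss

$$\phi(z)=\max\Big\{0,\ 1-z,\ 1-\frac{1-d}{d}\,z\Big\}.$$

The resulting classifier $g_\lambda$ rejects where $|\mathsf f_\lambda|\le 1/2$ and reports the sign of $\mathsf f_\lambda$ elsewhere. By [2], $f_0$ minimizes the hinge risk, and

$$\mathcal E(g_\lambda)\le\Delta_\phi(\lambda):=\mathbb E\,\phi(Y\mathsf f_\lambda(X))-\mathbb E\,\phi(Yf_0(X)).\tag{1}$$

A bound $B$ on the norm of $\lambda$ yields the slow rate $B/\sqrt n$. Faster rates have been derived from a margin condition together with a second, structural hypothesis. This is sparsity and mutual coherence in Wegkamp [22], a related condition in [20, 23], and an entropy or eigenvalue bound for kernel methods [4, 19]. Exhaustive search needs no second hypothesis: under the strongest margin condition it reaches $B^2/n$, the square of the slow rate. One may therefore hope that a better algorithm than hinge loss minimization does the same in polynomial time.

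We show that, under a hardness assumption for Gaussian mixtures, no such algorithm exists, even when $f_0$ is *exactly* of the form $\mathsf f_\lambda$. The table gives the rates for $f_0=\mathsf f_\lambda$ and $|\lambda|_2\le B=n^\gamma$, up to factors $n^{o(1)}$. The last two entries of its last column use the assumption.

| | All classifiers | Polynomial time |
|---|---|---|
| $d=1/2$ | $B^2/n$ | $B^2/n$ |
| $d<1/2$ and $3/10\le\gamma<1/2$ | $B^2/n$ | $B/\sqrt n$ |
| $d<1/2$ and $0<\gamma<3/10$ | $B^2/n$ | between $B^{8/3}/n$ and $B^4/n$ |

Section 2 states the lower bound, which is our main result. It covers both norms. It also covers ordinary classification if we require only that $\mathsf f_\lambda$ minimizes the hinge risk.

The closest earlier work is [8], on halfspaces with geometric margin $1/B$ and random label noise. There an excess risk $\epsilon$ is reached efficiently from about $B^2/\epsilon^2$ observations, and statistical query and low-degree methods are shown to need about $B^{1/2}/\epsilon^2$. That lower bound exceeds the statistical requirement $B^2/\epsilon$ only for $B<\epsilon^{-3/2}$, and it concerns a model in which $\Delta_\phi$ need not be small. We have $\Delta_\phi=0$ and obtain the full $B^2/\epsilon^2$, up to arbitrarily small powers, for $B\ge\epsilon^{-3/2}$. The superpolynomial lower bounds for halfspaces with bounded noise [9] cannot hold in our model, where the hinge loss is consistent. In sparse regression, [25] shows that efficient estimators with sparse output need a design condition. We do not restrict the form of the classifier. Reductions from detection problems were used to establish polynomial gaps in [3, 6].

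The difficulty in our reduction is to make the Bayes rule exactly linear. The natural construction leaves a remainder that depends on the label, so no function of the features equals it. We remove the remainder with a hidden linear function that imitates the label on small samples. Two known ideas lie behind this step. Sampling without replacement is a signed mixture of independent sampling schemes [13], and moment matching can hide a regression function when the design is unknown [14, 21].

Section 3 isolates the role of the reject option by giving the remaining upper bounds in the table. All proofs are in Section 4.

## 2. Lower bounds for the excess risk

### 2.1. Preliminaries

We observe $n$ independent copies of $(X,Y)$. We identify $x$ with its vector of dictionary values, so that $\mathsf f_\lambda(x)=\langle\lambda,x\rangle$, and we take $M=n^2$. Smaller dictionaries are padded with zeros. There are two settings, indexed by $p$:

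- For $p=1$, $\mathcal X=[-1,1]^M$ and $\lambda$ is measured by $|\lambda|_1$. This is the lasso setting of [22].
- For $p=2$, $\mathcal X$ is the Euclidean unit ball and $\lambda$ is measured by $|\lambda|_2$. This is the setting of support vector machines.

A classifier is *polynomial time* if it can be trained, and evaluated at a point, in time polynomial in $n$. Algorithms use real arithmetic and may draw uniform and normal variables. They may know all the parameters of the classes defined below.

### 2.2. Assumptions

Our first condition is the margin condition of [22] with exponent $\alpha=\infty$. Fix $0<h<d$. If $d<1/2$, we also require $h<1/2-d$, so that the condition leaves room for rejection.

**Condition 1.** *Almost surely, $|\eta(X)-d|\ge h$ and $|\eta(X)-(1-d)|\ge h$.*

Let $\mathcal P(B)$ be the set of distributions that satisfy Condition 1 and have $\Delta_\phi(\lambda)=0$ for some $|\lambda|_p\le B$. Let $\mathcal P^\circ(B)$ be the subset on which $f_0=\mathsf f_\lambda$ almost surely for some $|\lambda|_p\le B$. A lower bound for these classes also holds under any weaker margin condition.

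The second condition is computational. Let $w$ be uniform on the unit sphere of $\mathbb R^D$, let $\Pi=I-ww^\top$, and let $0<\rho\le1/2$. Consider

$$V=Tw+\Pi\,\Xi,\qquad T=\frac{Z-\rho}{\sqrt\rho}+\sqrt\rho\,N,\tag{2}$$

where $Z\sim\text{Bernoulli}(\rho)$, $N\sim N(0,1)$ and $\Xi\sim N(0,I_D)$ are independent. Given $w$, this is a mixture of two Gaussians with a common covariance matrix and weights $\rho$ and $1-\rho$. It has mean zero and identity covariance.

Under $H_1$ we observe independent copies of $V$ that share one unknown $w$. Under $H_0$ we observe independent $N(0,I_D)$ vectors.

**Condition 2.** *Let $\rho=n^{-\kappa_1}$ and $D=\lceil n^{\kappa_2}\rceil$, for any fixed $\kappa_1>0$ and $\kappa_2<1$ with $3\kappa_2/2-\kappa_1>1$. No polynomial time test of $H_0$ against $H_1$ based on $2n$ observations has both error probabilities tending to zero.*

In words, efficient detection needs about $\rho D^{3/2}$ observations. This is an unproved assumption. It is a case of the conjectured hardness of non-Gaussian component analysis [10, 11]. It is also a skewed version of two well-studied problems, clustering with unknown covariance [7] and finding a sparse vector in a random subspace [17]. Section 2.4 proves that low-degree tests fail throughout its range.

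### 2.3. Lower bound

**Theorem 1.** *Assume Condition 2. Let $p\in\{1,2\}$, $\varepsilon>0$ and $B=n^\gamma$ with $0<\gamma<1/2$. If $d<1/2$, no polynomial time classifier $\widehat g$ satisfies*

$$\sup_{P\in\mathcal P^\circ(B)}\mathbb E\,\mathcal E(\widehat g)\le n^{-\varepsilon}\min\Big\{\frac{B}{\sqrt n},\ \frac{B^{8/3}}{n}\Big\}\tag{3}$$

*for all large $n$. If $d=1/2$, the same holds with $\mathcal P(B)$ in place of $\mathcal P^\circ(B)$.*

The minimum in (3) equals $B/\sqrt n$ when $\gamma\ge3/10$. The next lemma records the rates with which (3) should be compared. It follows from standard arguments. Its constants depend only on $d$ and $h$.

**Lemma 2.** *Let $p\in\{1,2\}$ and $2\le B\le\sqrt n$, and set $\Delta_B=\inf_{|\lambda|_p\le B}\Delta_\phi(\lambda)$.*

*(i) Minimizing the empirical hinge risk over $|\lambda|_p\le B$, to accuracy $1/n$, gives a polynomial time classifier with*
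$$\mathbb E\,\mathcal E(\widehat g)\le\Delta_B+CB\sqrt{(\log n)/n}.$$

*(ii) Under Condition 1, an exhaustive search gives*
$$\mathbb E\,\mathcal E(\widehat g)\le C\Delta_B+CB^2(\log n)^2/n.$$

*(iii) Every classifier has $\sup_{\mathcal P^\circ(B)}\mathbb E\,\mathcal E(\widehat g)\ge B^2/(Cn)$.*

Applying Theorem 1 with $B=n^{1/3}$, we find the best exponent that a feasible oracle inequality can have.

**Corollary 3.** *Let $0<d\le1/2$ and $p\in\{1,2\}$. Consider the inequality*

$$\mathbb E\,\mathcal E(\widehat g)\le C\Delta_B+C\Big(\frac{B^2(\log n)^C}{n}\Big)^{\kappa},$$

*required for some constant $C$, all $2\le B\le\sqrt n$ and all distributions satisfying Condition 1. The largest attainable $\kappa$ is $1$. Under Condition 2, the largest $\kappa$ attainable in polynomial time is $1/2$, and hinge loss minimization attains it.*

Thus a margin condition alone does not improve the exponent of any feasible method. This is consistent with [22], since the coefficient vectors in our construction are far from sparse.

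### 2.4. Evidence for Condition 2

The failure of polynomials of growing degree is a standard indication that a testing problem is hard [15]. The following bound is obtained as in [17].

**Lemma 4.** *Let $64k\le\rho^2D$. Every polynomial $F$ of degree at most $k$ in the $2n$ observations satisfies*

$$(\mathbb E_{H_1}F-\mathbb E_{H_0}F)^2\le\Big\{\exp\Big(\frac{1024\,nk^{3/2}}{\rho D^{3/2}}\Big)-1\Big\}\operatorname{Var}_{H_0}(F).$$

In the range of Condition 2, the lemma applies and the factor in braces tends to zero even when $k$ is a small power of $n$. Lattice methods can beat such bounds when the noise is exponentially small [24]. The noise level $\sqrt\rho$ in (2) is only polynomially small.

## 3. The role of the reject option

In this section $p=2$. For $t\in\{d,1-d\}$, let $g_t=\operatorname{sgn}(\eta-t)$, so that $f_0=(g_d+g_{1-d})/2$ under Condition 1. If these two-valued functions are themselves linear, the usual semidefinite relaxation attains the fast rate.

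**Theorem 5.** *Assume Condition 1 and let $1\le B\le\sqrt n$.*

*(i) Suppose that each $g_t$ equals some $\mathsf f_{\lambda_t}$ almost surely, with $|\lambda_t|_2\le B$. Then a polynomial time classifier has $\mathbb E\,\mathcal E(\widehat g)\le CB^2(\log n)/n$. In particular, this holds on $\mathcal P^\circ(B)$ when $d=1/2$.*

*(ii) For every $d$, a polynomial time classifier has $\mathbb E\,\mathcal E(\widehat g)\le CB^4(\log n)/n$ on $\mathcal P^\circ(B)$.*

The contrast with Theorem 1 has an algebraic explanation. If a classifier and the Bayes rule take two values, the excess loss at an observation is a multiple of their squared difference. The noise then enters through a random matrix. With three values a cubic term is needed, and the noise enters through a random tensor of order three.

Two questions remain open. For $B<n^{3/10}$ our bounds do not determine the polynomial time rate. Also, the proof of Theorem 1 uses that the distribution of $X$ is unknown, so it does not rule out a gain from a large unlabelled sample.

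## 4. Proofs

### 4.1. Proof of Theorem 1

Multiplying an observation from (2) by a random label $Y$ gives

$$\sqrt\rho\,\langle w,YV\rangle=YZ-\rho\,(Y-YN).$$

The term $YZ$ takes the values $-1,0,1$ and will be the Bayes rule. Lemmas 6 and 7 provide extra features that absorb the remainder.

**Lemma 6.** *Let $J,L\ge2$ be integers and let $\xi$ be uniform on $\{1,\dots,J+1\}$. Given $\xi$, let $\mu$ be a probability vector on $\{1,\dots,L\}$ with the $\mathrm{Dirichlet}(\xi,\dots,\xi)$ law, and let $u_1,\dots,u_J$ be independent draws from $\mu$. There is a function $\psi$, bounded by a constant depending only on $J$, such that*

$$\mathbb E[\psi(\xi)\mid u_1,\dots,u_J]=I_{\{u_1,\dots,u_J\text{ are distinct}\}}.$$

*The $u_i$ are distinct with probability at least $1-J^2/L$.*

*Proof.* Write $x^{(m)}=x(x+1)\cdots(x+m-1)$ and let $n_u$ be the number of occurrences of $u$. Given $\xi$, the sequence has probability

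$$\frac{q(\xi)}{(L\xi)^{(J)}},\qquad q(x)=\prod_ux^{(n_u)}.$$

The polynomial $q$ has degree $J$. It equals $x^J$ if the $u_i$ are distinct, and otherwise it vanishes at $-1$.

By Lagrange interpolation there are numbers $\ell_1,\dots,\ell_{J+1}$, depending only on $J$, such that $\sum_i\ell_iq(i)=q(-1)$ for every polynomial of degree at most $J$. Put

$$\psi(i)=(-1)^J\,\ell_i\,(Li)^{(J)}\,s,\qquad s=\sum_{k=1}^{J+1}\frac{k^J}{(Lk)^{(J)}}.$$

By Bayes' formula, the conditional mean of $\psi(\xi)$ is

$$\frac{(-1)^J\,s\,q(-1)}{\sum_iq(i)/(Li)^{(J)}},$$

which is the required indicator. Since $s\le(J+1)L^{-J}$, we have $|\psi(i)|\le|\ell_i|(J+1)(2J+1)^J$. Finally, $\mathbb P\{u_1=u_2\mid\xi\}=(\xi+1)/(L\xi+1)\le2/L$, and a union bound gives the last claim. □

Let $\mathcal A$ be the set of $J\times L$ matrices with exactly one non-zero entry in each row, equal to $\pm1$. We treat such matrices as vectors in $\mathbb R^{JL}$.

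**Lemma 7.** *Fix $J\ge2$ and $\Lambda>1$. For all large $L$ there are a random pair $(\theta,v)$, with $v\in\mathbb R^{JL}$, and distributions $P_\theta(\cdot\mid y)$ on $\mathcal A$, for $y=\pm1$, with the following properties.*

*(a) We have $|v|_\infty\le L^{5/2}$, and $\Lambda^{-1}\le P_\theta(A\mid1)/P_\theta(A\mid-1)\le\Lambda$ for all $A$.*

*(b) One can simulate $\theta$, and then draw from $P_\theta(\cdot\mid y)$, in time polynomial in $L$.*

*(c) Fix $m\le J$ and labels $y_1,\dots,y_m$. Given $(\theta,v)$, draw $A_i\sim P_\theta(\cdot\mid y_i)$ independently. Let $v^0\sim N(0,L^4I_{JL})$ and $N_i\sim N(0,1)$ be independent of each other and of the rest. Then the laws of*

$$\big(A_i,\ \langle v,A_i\rangle\big)_{i\le m}\qquad\text{and}\qquad\big(A_i,\ y_i+N_i+\langle v^0,A_i\rangle\big)_{i\le m}\tag{4}$$

*are within $2(J^2/L)^J$ in total variation.*

*Proof.* The constants in this proof may depend on $J$ and $\Lambda$.

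*The features.* Choose $b\in(0,1)$ with $\{(1+b)/(1-b)\}^J\le\Lambda$. Let $\theta$ consist of independent copies $(\xi_j,\mu_j)$, $j\le J$, of the pair in Lemma 6, and of independent uniform signs $\beta_{ju}$, $j\le J$, $u\le L$. If row $j$ of $A$ has the entry $s_j=\pm1$ in column $u_j$, set

$$P_\theta(A\mid y)=\prod_{j=1}^J\mu_j(u_j)\,\frac{1+b\,y\,s_j\,\beta_{ju_j}}{2}.\tag{5}$$

This gives (b) and the second part of (a).

*The law of $v$.* Let $\pi_0=N(0,L^4)$ and $\pi_{\pm1}=N(\pm1,L^4+1)$. For $\beta=\pm1$, define a signed measure of total mass one by

$$\nu_\beta=\frac{\pi_1+\pi_{-1}}2+\frac\beta b\cdot\frac{\pi_1-\pi_{-1}}2 .$$

Let $Q_0=\pi_0^{\otimes JL}$. Let $Q_j$ be obtained from $Q_0$ by replacing the factor at $(j,u)$ with $\nu_{\beta_{ju}}$, for every $u$. Put

$$Q_\theta=Q_0+\sum_{j=1}^J\omega_j\,(Q_j-Q_0),\qquad\omega_j=\psi(\xi_j)\prod_{k<j}\{1-\psi(\xi_k)\}.$$

The signed measure $Q_\theta$ has total mass one, and $\sum_j|\omega_j|=O(1)$.

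We check that $Q_\theta$ is almost positive. On the interval $\mathcal I=[-L^{5/2},L^{5/2}]$,

$$\log\frac{d\pi_{\pm1}}{d\pi_0}(x)=\frac{x^2}{2L^4(L^4+1)}+\frac{\pm2x-1}{2(L^4+1)}-\frac12\log(1+L^{-4})=O(L^{-3/2}).$$

Hence $d\nu_\beta/d\pi_0=1+O(L^{-3/2})$ on $\mathcal I$. On the cube $\mathcal C=\mathcal I^{JL}$ it follows that $dQ_j/dQ_0=1+O(L^{-1/2})$, so $Q_\theta$ is positive on $\mathcal C$ for large $L$.

The normal tail bound shows that $\pi_0$ and $|\nu_\beta|$ give mass $O(e^{-L/3})$ to the complement of $\mathcal I$. Since $\nu_\beta$ is positive on $\mathcal I$ and has mass one, $|\nu_\beta|(\mathbb R)=1+O(e^{-L/3})$. Summing over the coordinates gives $|Q_\theta|(\mathcal C^c)\le e^{-L/4}$ for large $L$, uniformly in $\theta$.

Given $\theta$, we draw $v$ from the probability measure $Q_\theta(\cdot\cap\mathcal C)/Q_\theta(\mathcal C)$. It differs from $Q_\theta$ by at most $2e^{-L/4}$ in variation norm, and the first part of (a) holds.

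*The conditional law of $v$ given the features.* By adding observations and then discarding them, we may assume $m=J$. Write $\mathbf A=(A_1,\dots,A_J)$, and let $u_{ij}$ and $s_{ij}$ be the column and the sign in row $j$ of $A_i$. Call row $j$ *clean* if $u_{1j},\dots,u_{Jj}$ are distinct. The rows are independent, so a clean row exists with probability at least $1-(J^2/L)^J$. Suppose that one exists, and let $j^*$ be the first.

The product form of (5) shows that, given $\mathbf A$, all the $\xi_j$ and $\beta_{ju}$ are independent, and that each $\xi_j$ has the conditional law of Lemma 6. Therefore $\mathbb E[\omega_j\mid\mathbf A]=I_{\{j=j^*\}}$. Now $\omega_j$ depends only on the $\xi$'s, and $Q_j$ only on the $\beta$'s. Consequently,

$$\mathbb E[Q_\theta\mid\mathbf A]=\mathbb E[Q_{j^*}\mid\mathbf A].\tag{6}$$

The position $(j^*,u_{ij^*})$ is visited only by $A_i$, so the sign $\beta$ at that position has conditional mean $b\,y_is_{ij^*}$. The other signs in row $j^*$ have conditional mean zero. Thus (6) is a product of probability measures. Its factors are $N(y_is_{ij^*},L^4+1)$ at $(j^*,u_{ij^*})$, then $(\pi_1+\pi_{-1})/2$ at the unvisited positions of row $j^*$, and $\pi_0$ in all other rows.

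Under this product measure, the coordinate at $(j^*,u_{ij^*})$ can be written as $v^0_{j^*u_{ij^*}}+s_{ij^*}(y_i+N_i)$, and the coordinates in the other rows as those of $v^0$. The inner product with $A_i$ is then $y_i+N_i+\langle v^0,A_i\rangle$.

The actual conditional law of $v$ is within $2e^{-L/4}$ of (6). The distance between the laws in (4) is therefore at most $(J^2/L)^J+2e^{-L/4}$, which proves (c) for large $L$. □

We now suppose that a polynomial time classifier satisfies (3) and contradict Condition 2. Steps 1 to 4 treat $3/10\le\gamma<1/2$.

**Step 1: the test.** Choose $\delta>0$ with $4\delta<\min\{\varepsilon,1/2-\gamma\}$ and an integer $J>1/\delta$. Set

$$\rho=n^{\gamma-1/2-4\delta},\qquad D=\lceil n^{\gamma+1/2+3\delta}\rceil,\qquad G=\lceil n^{1+\delta}\rceil,\qquad L=\lceil n^\delta\rceil .$$

These values are in the range of Condition 2, because $\kappa_2<1$ and

$$\tfrac32\kappa_2-\kappa_1=\tfrac14+\tfrac52\gamma+\tfrac12\delta>1.$$

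Let $\eta_0=1/2$ if $d<1/2$, and $\eta_0=(1/2-h)/2$ if $d=1/2$. Put $R_0=\min\{d,\eta_0\}$. Choose $\Lambda>1$ so that any probability $\eta$ whose odds are within a factor $\Lambda$ of those of $\eta_0$ satisfies

$$d+h\le\eta\le1-d-h\quad\text{if }d<1/2,\qquad\qquad\eta\le1/2-h\quad\text{if }d=1/2.\tag{7}$$

The test receives $V_1,\dots,V_{2n}$. For each $k\le G$ it draws independently a parameter $\theta_k$ as in Lemma 7 and a $D\times JL$ matrix $\Gamma_k$ with independent $N(0,L^4)$ entries. For each $i\le2n$ it draws a label $Y_i$ with $\mathbb P\{Y_i=1\}=\eta_0$, a uniform group index $K_i\in\{1,\dots,G\}$, and $A_i\sim P_{\theta_{K_i}}(\cdot\mid Y_i)$. It then forms

$$U_i=Y_iV_i-\sqrt\rho\,\Gamma_{K_i}A_i.$$

Let $\bar A_i\in\mathbb R^{GJL}$ have $A_i$ in block $K_i$ and zeros elsewhere. The feature vector is

$$X_i=\frac1{\sqrt3}\Big(1,\ \frac{U_i}{\sqrt D\log n},\ \frac{\bar A_i}{\sqrt J}\Big)\quad(p=2),\qquad X_i=\Big(1,\ \frac{U_i}{\log n},\ \frac{\mathsf H\bar A_i}{J}\Big)\quad(p=1).$$

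Here $\mathsf H$ is a Hadamard matrix of order $M_0\in[GJL,2GJL)$, and $\bar A_i$ is padded with zeros. In both cases the dimension is below $n^2$ for large $n$, the vector $X_i$ determines $(U_i,K_i,A_i)$, and $X_i\in\mathcal X$ whenever $|U_i|_\infty\le\log n$.

The test trains $\widehat g$ on the first $n$ pairs $(X_i,Y_i)$. It sets $\widehat g=0$ outside $\mathcal X$, and everywhere if a training point falls outside $\mathcal X$. It decides for $H_1$ if the average loss on the last $n$ pairs is below $R_0(1-\rho/2)$. All of this takes polynomial time.

**Step 2: the null hypothesis.** Condition on all the $\theta_k$ and $\Gamma_k$. The pairs $(X_i,Y_i)$ are then independent and identically distributed. Under $H_0$, the vector $Y_iV_i$ is standard normal and independent of $(Y_i,K_i,A_i)$. Hence the conditional odds of $Y=1$ given $X$ are

$$\frac{\eta_0}{1-\eta_0}\cdot\frac{P_{\theta_K}(A\mid1)}{P_{\theta_K}(A\mid-1)},\tag{8}$$

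and (7) holds everywhere. The Bayes rule is constant and every classifier has risk at least $R_0$. By Hoeffding's inequality, the test errs with probability at most $\exp(-nR_0^2\rho^2/2)$. This tends to zero because $n\rho^2=n^{2\gamma-8\delta}\to\infty$.

**Step 3: replacing the alternative.** Under $H_1$,

$$U_i=\Big(\frac{Y_iZ_i}{\sqrt\rho}-\sqrt\rho\,S_i\Big)w+\Pi\big(Y_i\Xi_i-\sqrt\rho\,\Gamma_{K_i}A_i\big),\tag{9}$$

where

$$S_i=Y_i-Y_iN_i+\langle\Gamma_{K_i}^\top w,A_i\rangle.$$

We define an *ideal experiment* by drawing independent pairs $(\theta_k,v_k)$ as in Lemma 7 and using $S_i=\langle v_{K_i},A_i\rangle$ in (9).

To compare the two experiments, condition on $w$, on all the $\Pi\Gamma_k$, and on all the $(Y_i,K_i,Z_i,\Xi_i)$. The vectors $\Gamma_k^\top w$ remain independent with law $N(0,L^4I_{JL})$, and the variables $-Y_iN_i$ remain independent standard normal. The families $(A_i,S_i)_{i:K_i=k}$ are thus independent over $k$. Each has the second law in (4) in the actual experiment and the first law in the ideal one.

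Some group contains more than $J$ observations with probability at most $G(2n/G)^{J+1}$, and at most $2n$ groups are non-empty. By Lemma 7, the total variation distance between the two samples is at most

$$G\,(2n/G)^{J+1}+4n\,(J^2/L)^J=O(n^{1-\delta J})\to0.$$

It suffices to show that the test succeeds in the ideal experiment.

**Step 4: the ideal experiment.** Condition on $\Theta=(w,(\theta_k,v_k,\Gamma_k)_{k\le G})$. The pairs $(X_i,Y_i)$ are independent with a common law $P_\Theta$. By (9),

$$YZ=\sqrt\rho\,\langle w,U\rangle+\rho\,\langle v_K,A\rangle .\tag{10}$$

The right side is a linear function $\mathsf f_\lambda(X)$. With $\bar v=(v_1,\dots,v_G)$, its coefficient vector is

$$\sqrt3\,\big(0,\ \sqrt{\rho D}\,(\log n)\,w,\ \rho\sqrt J\,\bar v\big)\quad(p=2),\qquad\big(0,\ \sqrt\rho\,(\log n)\,w,\ \rho J\,\mathsf H\bar v/M_0\big)\quad(p=1).$$

We have $|w|_1\le\sqrt D$ and $|\mathsf H\bar v|_1/M_0\le|\bar v|_2\le\sqrt{GJ}\,L^3$. In both cases, therefore,

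$$|\lambda|_p=O\big(\sqrt{\rho D}\log n+\rho\sqrt G\,L^3\big)=O(n^{\gamma-\delta/2}\log n)=o(B).$$

We next find the Bayes rule of $P_\Theta$. Where $\mathsf f_\lambda(X)=\pm1$, identity (10) gives $Y=\mathsf f_\lambda(X)$, so $\eta(X)$ is $1$ or $0$ accordingly. The remaining event is $\{\mathsf f_\lambda(X)=0\}=\{Z=0\}$. On it, $U$ is a function of $(K,A,Y\Xi)$, and $Y\Xi$ is independent of $(Y,K,A,Z)$. The conditional odds are again (8), so (7) holds there. Thus Condition 1 is satisfied and the Bayes risk is $R_0(1-\rho)$.

If $d<1/2$, this shows that $f_0=\mathsf f_\lambda$. If $d=1/2$, consider $2\mathsf f_\lambda-1$. It is linear in $X$, with coefficients of norm $o(B)$. It equals $f_0$ except where $\mathsf f_\lambda=-1$. There it equals $-3$ and $Y=-1$, so its hinge loss is zero. Its excess hinge risk therefore vanishes.

Conditioning on $X\in\mathcal X$ does not change $\eta$. So, for large $n$, the law $P_\Theta(\cdot\mid X\in\mathcal X)$ belongs to the class in the theorem whenever it is defined.

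This conditioning has a negligible effect. The coefficient of $w$ in (9) has absolute value at most $\rho^{-1/2}+\sqrt\rho\,JL^{5/2}\le\sqrt D$. Given $w$, and averaged over the $\Gamma_k$, the second term in (9) is centered normal with covariance $(1+\rho JL^4)\Pi$, where $\rho L^4\to0$. The coordinates of this term and those of $\sqrt D\,w$ are uniformly sub-Gaussian. Hence, averaging over $\Theta$,

$$\mathbb P\{X\notin\mathcal X\}\le4D\exp\{-c(\log n)^2\}$$

for some $c>0$. By (3), the excess risk of $\widehat g$ under $P_\Theta$ has overall expectation at most

$$n^{\gamma-1/2-\varepsilon}+(n+1)\,\mathbb P\{X\notin\mathcal X\}=o(\rho).$$

By Markov's inequality, the risk of $\widehat g$ is at most $R_0(1-3\rho/4)$ with probability tending to one. By Hoeffding's inequality, the test then decides for $H_1$ with probability tending to one. Together with Steps 2 and 3, this contradicts Condition 2.

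**Step 5: the case $\gamma<3/10$.** Suppose that we have $m$ observations from a law $P$ in the relevant class with radius $m^{3/10}$. Let $n=\lceil(4m)^{3/(10\gamma)}\rceil$. Then $B=n^\gamma$ is of order $m^{3/10}$ and exceeds $m^{3/10}+1$ for large $m$.

Let $e$ be the unit vector of a new coordinate. Let $P'$ give weight $m/(2n)$ to $P$ and the remaining weight to the point $(e,1)$. Giving the new coordinate the coefficient $1$ shows that $P'$ is in the class with radius $B$.

We can simulate $n$ observations from $P'$ unless more than $m$ draws from $P$ are needed, which has probability at most $e^{-m/6}$. The excess risk under $P$ is at most $2n/m$ times that under $P'$. So (3) yields a classifier, running in time polynomial in $m$, whose expected excess risk under $P$ is at most

$$2n^{-\varepsilon}B^{8/3}/m+e^{-m/6}=O(m^{-1/5-\varepsilon}).$$

This contradicts the case $\gamma=3/10$, applied with $\varepsilon/2$. Theorem 1 is proved. □

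### 4.2. Proof of Lemma 2

Let $|\cdot|_*$ be the norm dual to $|\cdot|_p$ and let $\sigma_i$ be independent uniform signs. Symmetrization and contraction [16] bound the expected estimation error of the hinge risk by $CB\,\mathbb E|n^{-1}\sum_i\sigma_iX_i|_*\le CB\sqrt{(\log n)/n}$. With (1), this proves (i).

For (ii), fix $|\lambda|_p\le B$. The conditional hinge risk is convex, with slope $(d-\eta)/d$ on $(-1,0)$ and slope $(1-d-\eta)/d$ on $(0,1)$. Outside a set of probability at most $4d\Delta_\phi(\lambda)/h$, we therefore have $|\mathsf f_\lambda|\le1/4$ where $f_0=0$, and $f_0\mathsf f_\lambda\ge3/4$ where $f_0\ne0$. At such points, any value at distance less than $1/4$ from $\mathsf f_\lambda$ gives the Bayes decision.

We approximate $\lambda$ by an average of $k=\lceil CB^2\log n\rceil$ independent vectors $\zeta_j$ with mean $\lambda$. For $p=1$, take the $\zeta_j$ in $\{0,\pm Be_1,\dots,\pm Be_M\}$. For $p=2$, take $\zeta_j=B\sqrt{\pi/2}\,s_j\Xi_j$. Here the $\Xi_j$ are standard normal vectors drawn by the statistician, and the $s_j$ are signs with

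$$\mathbb E[s_j\mid\Xi_j]=(|\lambda|_2/B)\operatorname{sgn}\langle\lambda,\Xi_j\rangle.$$

In both cases $\langle\zeta_j,x\rangle$ is sub-Gaussian with constant $O(B)$. For each $x$, the average is thus at distance less than $1/4$ from $\mathsf f_\lambda(x)$ with probability at least $1-1/n$.

The possible averages define a known family of at most $(2M+1)^k$ classifiers. Its best member has expected excess risk at most $C\Delta_\phi(\lambda)+1/n$. Under Condition 1, the excess loss of any $g$ has second moment at most $\mathbb P\{g\ne f_0\}\le\mathcal E(g)/h$. Bernstein's inequality and a union bound now give (ii) for the empirical risk minimizer over the family, as in [12, 18].

For (iii), let $k$ be a power of two in $(B^2/2,B^2]$. Take $k$ orthonormal points if $p=2$, and the rows of a Hadamard matrix of order $k$ if $p=1$. Every assignment of signs to these points equals $\mathsf f_\lambda$ for some $|\lambda|_p\le\sqrt k$. Give mass $1/n$ to each of $k-1$ points and the rest to the last one. Assign independent uniform signs as noiseless labels. Each light point is unobserved with probability at least $1/4$, and any decision there has expected cost at least $d$. The average excess risk is at least $d(k-1)/(4n)$. □

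### 4.3. Proof of Lemma 4

Let $\mathsf h_j$ be the orthonormal Hermite polynomials and let $a_j=\mathbb E\,\mathsf h_j(T)$. Then $a_0=1$ and $a_1=a_2=0$. Write $T=\sqrt{1-\rho}\,T_0+\sqrt\rho\,N$, where $T_0$ is the standardized version of $Z$. This gives $a_j=(1-\rho)^{j/2}\,\mathbb E\,\mathsf h_j(T_0)$.

The three-term recurrence shows that $|\mathsf h_j(x)|\le(1+|x|)^j$. Hence, for $j\ge3$,

$$|a_j|\le\rho\,(2/\sqrt\rho)^j+2^j\le2\rho\,(2/\sqrt\rho)^j .$$

Given $w$, the likelihood ratio of one observation is $\sum_ja_j\mathsf h_j(\langle w,V\rangle)$. Under $H_0$,

$$\mathbb E\,\mathsf h_j(\langle w,V\rangle)\,\mathsf h_l(\langle w',V\rangle)=I_{\{j=l\}}\langle w,w'\rangle^j.$$

Let $w'$ be an independent copy of $w$. The projection of the full likelihood ratio onto the polynomials of degree at most $k$ has squared norm

$$\sum_{j_1+\dots+j_{2n}\le k}\mathbb E\langle w,w'\rangle^{j_1+\dots+j_{2n}}\prod_ia_{j_i}^2 .$$

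For $j\le k$ we have $0\le\mathbb E\langle w,w'\rangle^j\le x^j$, where $x=\sqrt{k/D}\le\rho/8$. The squared norm is therefore at most

$$\Big(1+4\rho^2\sum_{j\ge3}(4x/\rho)^j\Big)^{2n}\le\exp(1024\,nx^3/\rho).$$

Subtract the constant term of the projection and apply the Cauchy–Schwarz inequality. □

### 4.4. Proof of Theorem 5

Fix $t\in\{d,1-d\}$. Let $m=\lfloor n/2\rfloor$ and $\widetilde Y_i=I_{\{Y_i=1\}}-t$. To classify a new point $X$, set $X_1'=X$ and $X_i'=X_{m+i}$ for $2\le i\le m$. Maximize $\sum_{i\le m}\widetilde Y_i\langle\lambda,X_i\rangle$ over the pairs $(\lambda,S)$ such that

$$W=\begin{pmatrix}1&\lambda^\top\\\lambda&S\end{pmatrix}\succeq0,\qquad\operatorname{tr}S\le2B^2,\qquad|x^\top Sx-1|\le1/n\quad\text{for all }x\in\{X_i,X_i':i\le m\}.$$

The pair $(\lambda_t,\lambda_t\lambda_t^\top)$ is feasible. Adding a small multiple of the identity to $S$ shows that the feasible set contains a ball of inverse polynomial radius. The ellipsoid method therefore finds, in polynomial time, a feasible pair whose value is within $1$ of the maximum. We sort the $X_i'$ beforehand, so that the output is symmetric in them. We predict $\widehat g_t(X)=\operatorname{sgn}\langle\lambda,X\rangle$, with $\operatorname{sgn}(0)=1$.

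Let $\Phi(x)=zz^\top$ with $z=(-g_t(x),x)$, and put

$$q(x)=\operatorname{tr}\{W\Phi(x)\}=1-2g_t(x)\langle\lambda,x\rangle+x^\top Sx\ \ge\ \{\langle\lambda,x\rangle-g_t(x)\}^2.$$

A wrong prediction at $x$ implies $q(x)\ge1$. At the points $X_i$, $i\le m$, the function $q$ is within $1/n$ of $2\{1-g_t(x)\langle\lambda,x\rangle\}$. Comparing the value of the program with that of $\lambda_t$ gives $\sum_{i\le m}\widetilde Y_ig_t(X_i)q(X_i)\le3$. Consequently,

$$\frac h2\sum_{i\le m}q(X_i')\le3+\operatorname{tr}\Big(W\sum_{i\le m}\Omega_i\Big),\qquad\Omega_i=\frac h2\Phi(X_i')-\widetilde Y_ig_t(X_i)\Phi(X_i).\tag{11}$$

The matrices $\Omega_i$ are independent and have norm at most $3$. Let $\Sigma=\mathbb E\,\Phi(X)$. Since $\mathbb E[\widetilde Yg_t(X)\mid X]\ge h$ and $\Phi^2\preceq2\Phi$, we have $\mathbb E\,\Omega_i\preceq-(h/2)\Sigma$ and $\mathbb E\,\Omega_i^2\preceq5\Sigma$. For $s=h/10$ it follows that

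$$\mathbb E\,e^{s\Omega_i}\preceq I+s\,\mathbb E\,\Omega_i+s^2\,\mathbb E\,\Omega_i^2\preceq I.$$

Repeated use of the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$, as in [1], gives $\mathbb E\operatorname{tr}\exp(s\sum_i\Omega_i)\le M+1$. By Jensen's inequality, the positive part of the largest eigenvalue of $\sum_i\Omega_i$ has mean at most $s^{-1}\log(M+2)$. Using (11), the bound $\operatorname{tr}W\le3B^2$ and the symmetry in the $X_i'$, we obtain

$$\mathbb P\{\widehat g_t(X)\ne g_t(X)\}\le\frac2{hm}\Big\{3+\frac{30B^2\log(M+2)}h\Big\}.\tag{12}$$

The classifier $\widehat g=(\widehat g_d+\widehat g_{1-d})/2$ agrees with $f_0$ wherever both predictions are right. This proves (i).

For (ii), note that $g_d=1+f_0-f_0^2$ and $g_{1-d}=-1+f_0+f_0^2$. If $f_0=\mathsf f_\lambda$ with $|\lambda|_2\le B$, both functions are linear in the features $(1,x,x\otimes x)/\sqrt3$, with coefficients of norm at most $3B^2$. The derivation of (12) holds in any dimension and for any radius of at least one, so it applies to these features. □
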